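# Removing the nuisance dimensions of the Fisher kernel in identifiable mixture models

Claude

*Autonomous unpublished manuscript*

## Abstract

If the label is a latent variable of a generative model, a classifier using the Fisher kernel can asymptotically match the model's MAP rule. The number of labeled examples needed can, however, grow linearly with the number of parameters. We remove this dependence by deriving invariant kernels from higher derivatives of the marginal likelihood. For an analytic, identifiable mixture of $k$ components with free weights, at almost every regular parameter, one of these kernels has rank $k$. With $n$ labeled examples, the expected error of its classifier exceeds that of the MAP rule by $O(\sqrt{k/n})$, under every data distribution. If in addition the components share no parameters, second derivatives and linear algebra suffice, and third derivatives recover the component posteriors. For two such components on a finite sample space, we determine the minimax rate attainable from each order of derivatives.

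## 1 Introduction

Generative models of sequences and images often have thousands of parameters, while labeled examples are scarce. Jaakkola and Haussler [10] showed how to turn such a model into a kernel. Their Theorem 1 says that this *Fisher kernel* is valid and invariant under reparametrization. It also says that, if the label is latent in the model, a classifier using the kernel is asymptotically at least as good as the maximum a posteriori (MAP) rule. The kernel is computed from the marginal likelihood alone, so one need not know how the label enters the model.

Tsuda et al. [14] later gave realizability conditions, consistency results and asymptotic learning curves. The work closest to ours is that of Tsuda, Kawanabe and Müller [15]. They showed that the class information occupies a few dimensions of the Fisher score, called the others nuisance dimensions, and proposed a clustering algorithm to exploit the informative ones. TOP kernels [16] and marginalized kernels [17] use the posterior directly, but need the latent representation as input.

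Here we show that, in analytic identifiable mixtures and at almost every regular parameter, the nuisance dimensions can be removed exactly. This takes neither labels nor the latent representation. Changing the mixture weights moves the density along a straight line, and higher derivatives detect straight lines in any parametrization. The resulting kernels keep the three properties stated in [10], with a finite sample guarantee that does not depend on the number of parameters. We also show that no method using only Fisher scores has such a guarantee.

The geometric tools are known. They concern lines in submanifolds [11, 18], null spaces of curvature [6], and tangent spaces and focal points of joins [1, 12]. A related Hessian test certifies the uniqueness of tensor decompositions in [8]. Our contributions are the kernels, their rank under identifiability, and the resulting upper and lower bounds for classification.

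## 2 Kernel classifiers

Let $(X_i,S_i)$, $i=1,\dots,n$, be independent examples from a common distribution, with $S_i=\pm1$. A kernel classifier predicts the sign of

$$f(x)=\sum_i S_i\lambda_iK(X_i,x),\tag{1}$$

where the $\lambda_i$ are real and $\operatorname{sign}0=1$. We write $R(f)$ for its error probability. The *mean rule* takes $\lambda_i=1/n$. The *empirical rule* chooses the $\lambda_i$ to minimize the number of training errors.

The sample space is countable or is an open subset of a Euclidean space. A model is a family of positive densities $P(x|\theta)$, with $\theta$ in an open subset of $\mathbb R^d$. All densities are smooth in their parameters. They and their parameter derivatives are continuous in $x$. The Fisher score is $U_x=\nabla_\theta\log P(x|\theta)$. We call $\theta$ *regular* if, under $P(\cdot|\theta)$, the score has mean zero and a finite, positive definite covariance $I$.

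### 2.1 Models with a latent label

The label is *latent* if, in some local coordinates $\theta=(\pi,\beta)$,

$$P(x|\pi,\beta)=\sum_{h=1}^k\pi_h\,g_h(x|\beta),\qquad k\ge2.\tag{2}$$

Here the $g_h$ are densities, the positive weights $\pi$ range over an open subset of the simplex, and component $h$ carries a label $s_h=\pm1$. A *two-class* model has $k=2$, with one component for each label. This is the hypothesis used in Appendix A of [10]. The learner is given neither these coordinates nor the $s_h$.

The component posteriors are $\gamma_h=\pi_hg_h/P$, and we denote their span by $\Gamma$. The MAP rule is the sign of $\Delta=\sum_hs_h\gamma_h$.

We will use three conditions on (2).

- The model is *untied* if $\beta$ splits into nonempty blocks $\beta_1,\dots,\beta_k$, with $g_h$ depending only on $\beta_h$.
- It is *analytic and identifiable* if each $g_h(x|\beta)$ is real analytic in $\beta$, and any $3k$ or fewer distinct densities among all the $g_h(\cdot|\beta)$ are linearly independent. This is a finite form of the usual identifiability condition for mixtures [19].
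- It is *strongly identifiable* at $\theta$ (cf. [5]) if $g_h(x|\beta)=g(x|\eta_h(\beta))$ for smooth maps $\eta_h$, and the following functions of $x$ are jointly linearly independent: $g$ and its distinct first and second partial derivatives in $\eta$, taken at $\eta_1,\dots,\eta_k$.

## 3 The score space

Fix a regular $\theta$. Let $V\subset L^2(P(\cdot|\theta))$ be the span of $1$ and the coordinates of $U$. A subspace $W\subset V$ with orthonormal basis $\phi_1,\dots,\phi_r$ defines

$$K_W(x,x')=\sum_{l=1}^r\phi_l(x)\phi_l(x'),\qquad \kappa(W)=E_\theta\sqrt{K_W(X,X)}\le\sqrt r.$$

The kernel $K_W$ is positive semidefinite, has rank $r$, and does not depend on the basis. In particular, $K_V(x,x')=1+U_x^TI^{-1}U_{x'}$ is the Fisher kernel with a bias term.

In model (2), a *weight direction* changes $\pi$ by a vector $a$ with $\sum_ha_h=0$ and leaves $\beta$ fixed. Its score is

$$\sum_h\frac{a_h}{\pi_h}\,\gamma_h.\tag{3}$$

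These scores and $1=\sum_h\gamma_h$ span $\Gamma$. Hence $\Gamma\subset V$, as in [15], and regularity gives $\dim\Gamma=k$. The following standard estimates show why a small space containing $\Gamma$ is useful.

**Lemma 1** *Let $\Gamma\subset W\subset V$ and $r=\dim W$, and use the kernel $K_W$. If the data follow the model at $\theta$, the mean rule satisfies*

$$E\,R(f)-R(\Delta)\le\frac{\kappa(W)}{2\sqrt n}\le\frac12\sqrt{\frac rn}.\tag{4}$$

*Under every data distribution, the empirical rule satisfies, for a universal constant $C$,*

$$E\,R(f)-R(\Delta)\le C\sqrt{\frac rn}.\tag{5}$$

To prove (4), note that $E[S|X]=\Delta(X)$ and $\Delta\in W$, so $Ef(x)=\Delta(x)$. The variance of $f(x)$ is at most $\sigma^2=K_W(x,x)/n$. A wrong sign at $x$ adds $|\Delta(x)|$ to the conditional error. By Cantelli's inequality, the expected addition is at most $|\Delta(x)|\sigma^2/(\sigma^2+\Delta(x)^2)\le\sigma/2$. Integrating over $x$ gives (4).

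For (5), projecting a member of $W$ onto the span of the $K_W(X_i,\cdot)$ preserves its values at the $X_i$. The empirical rule therefore minimizes training error over all of $W$. The signs of members of $W$ have VC dimension at most $r$, so the expected uniform deviation between training and true error is $O(\sqrt{r/n})$ [9, Chapters 3 and 4]. Since $\Delta\in W$, (5) follows.

## 4 Kernels from higher derivatives: the flat kernels

We now look for $\Gamma$ using only the marginal model. Call $u\in\mathbb R^d$ *flat to order $j$* if some smooth curve with $\theta(0)=\theta$ and $\theta'(0)=u$ satisfies

$$\frac{d^i}{dt^i}P(x|\theta(t))\Big|_{t=0}=0\qquad\text{for all }x\text{ and }2\le i\le j.$$

Let $W_j$ be the span of $1$ and the scores $u^TU$ of these directions. Then $V=W_1\supset W_2\supset\cdots$. We call $K_j=K_{W_j}$ the *flat kernel of order $j$*.

**Theorem 1** *At a regular $\theta$, the kernel $K_j$ has the following properties:*

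*a) it is valid, and is determined by the derivatives of $P(x|\theta)$ at $\theta$ of order at most $j$;*

*b) it is invariant under smooth changes of parameters with smooth inverse;*

*c) if the label is latent as in (2), the bounds (4) and (5) of Lemma 1 hold with $r=\operatorname{rank}K_j$;*

*d) if (2) is analytic and identifiable, then $\operatorname{rank}K_{d+1}=k$ at almost every regular $\theta$, and at every regular $\theta$ we have $\operatorname{rank}K_j=k$ for all sufficiently large $j$. If (2) is strongly identifiable at $\theta$, then $\operatorname{rank}K_2=k$.*

Validity was noted in Section 3, and equation (7) in Appendix A expresses flatness through $j$ derivatives. Invariance holds because the definition involves only curves of densities. Along a weight direction the density is affine in $t$. Thus $\Gamma\subset W_j$, and Lemma 1 gives c). Part d) is proved in Appendix A.

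Parts c) and d) together replace the $d+1$ dimensions of the Fisher kernel by $k$. The components may share parameters.

### 4.1 Untied components

Finding flat directions requires solving polynomial equations. For untied models there is a linear substitute. Let $T$ be the span of the functions $\partial_1P,\dots,\partial_dP$ at $\theta$. Call $u$ *null* if

$$\partial_u\partial_wP\in T\qquad\text{for every }w\in\mathbb R^d.$$

Let $N$ be the span of $1$ and the scores of the null directions. A change of parameters alters second derivatives only by members of $T$. So $K_N$ is a valid, invariant kernel determined by two derivatives.

To compute it, choose points $x_1,\dots,x_d$ whose gradients form a basis, and write $\nabla P(x)=\sum_lc_l(x)\nabla P(x_l)$. The null directions form the common null space of the matrices

$$\nabla^2P(x)-\sum_lc_l(x)\nabla^2P(x_l).$$

By counting dimensions, at most $d$ suitably chosen points $x$ determine this space.

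**Theorem 2** *For an untied model at a regular $\theta$:*

*a) $\Gamma\subset N$, so Lemma 1 applies to $K_N$;*

*b) if the model is analytic and identifiable, then $N=\Gamma$ at almost every regular $\theta$;*

*c) whenever $N=\Gamma$, the derivatives of the marginal model up to order three determine $\gamma_1,\dots,\gamma_k$ up to permutation, through an eigenvalue computation.*

For a), let $a$ be a weight direction and $b$ a direction in block $\beta_h$. Then

$$\partial_a\partial_bP=a_h\partial_bg_h=\frac{a_h}{\pi_h}\,\partial_bP.\tag{6}$$

Second derivatives in two weight directions vanish, so $a$ is null. This is the infinitesimal form of Terracini's lemma [1]. Parts b) and c) are proved in Appendix A.

When c) applies, labels are needed only to choose among the $2^k$ functions $\sum_h\pm\gamma_h$. Choose one with the fewest training errors. For any data distribution, let $\delta$ be the smallest positive value of $R(f)-R(\Delta)$ among these functions, with $\delta=\infty$ if there is none. By Hoeffding's inequality, the chosen rule is at least as good as the MAP rule with probability at least $1-2^ke^{-n\delta^2/2}$.

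For a two-class model with positive class densities, put $\ell=\log(\gamma_+/\gamma_-)$. The rank one kernel

$$K_*(x,x')=\ell(x)\ell(x')$$

is unchanged when the classes are exchanged. Under the hypothesis of c), it is therefore determined by three derivatives. Its mean rule equals the MAP rule whenever $\sum_iS_i\ell(X_i)>0$. For data from the model, Markov's inequality shows that this fails with probability at most $\rho^n$, where

$$\rho=Ee^{-S\ell(X)/2}=2E\sqrt{\gamma_+\gamma_-}<1.$$

This last step is the test of Castelli and Cover [4], who start from components already known up to their labels.

### 4.2 Lower bounds

Say that two models *agree to order $j$* if, in suitable coordinates, their marginal densities have the same derivatives of orders $0,\dots,j$ at the given parameters.

For a collection of models, consider the largest value of $E\,R(f)-R(\Delta)$ when the data come from one of them. The *minimax excess error* is the infimum of this quantity over all learning procedures. A procedure may be tailored to the collection and need not be a kernel method.

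**Theorem 3** *Fix a two-class model with positive class densities on a finite sample space, and a regular $\theta$. In a) and b), assume that it is untied and that $N=\Gamma$. Let $\mathcal E_j(n)$ be the minimax excess error over the untied two-class models that agree with it to order $j$.*

*a) For $(j,W)=(1,V)$ and for $(j,W)=(2,N)$,*

$$\frac{\kappa(W)}{16}\le\liminf_{n\to\infty}\sqrt n\,\mathcal E_j(n)\le\sup_n\sqrt n\,\mathcal E_j(n)\le\frac{\kappa(W)}2.$$

*b) For every $j\ge3$, $\ \mathcal E_j(n)=\rho^{\,n+o(n)}$.*

*c) Over all two-class models, tied or not, whose marginal family coincides with the given one near $\theta$, the minimax excess error is at least $(\kappa(\Gamma)/16-o(1))/\sqrt n$.*

The proof is in Appendix B. In a) we have $1\le\kappa(N)\le\sqrt2$. On the other hand, Hölder's inequality gives

$$\kappa(V)\ge(d+1)^{3/2}\big/\big(EK_V(X,X)^2\big)^{1/2}.$$

Thus $\kappa(V)$ has order $\sqrt d$ whenever $EK_V(X,X)^2=O(d^2)$. In that case one, two and three derivatives give the rates $\sqrt{d/n}$, $1/\sqrt n$ and $\rho^n$. Each is attained by a mean rule, with the kernels $K_V$, $K_N$ and $K_*$ respectively. Part c) shows that the rate $1/\sqrt n$ cannot be improved in the generality of Theorem 1.

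## 5 Examples

**Gaussian mixtures.** Distinct Gaussian densities are linearly independent [19]. Theorem 1d therefore applies under any analytic tying of means and covariances, and Theorem 2b applies when they are untied.

**Hidden Markov models.** Let each component be a stationary HMM with $m$ states and positive transition and emission probabilities. Let it emit words of a fixed length $L\ge3km$ over a finite alphabet with at least two letters. The word probabilities are analytic in the parameters.

Suppose that at most $3k$ distinct such laws satisfy a linear relation. By marginalization it holds on all shorter words. The linear combination has the form $y^TM_{x_1}\cdots M_{x_l}\mathbf 1$, with matrices of size at most $3km$. The spans of the vectors $M_{x_1}\cdots M_{x_i}\mathbf 1$, $i\le l$, stabilize by $l=3km$, so the relation holds on all words. Distinct stationary ergodic processes are mutually singular, so the relation is trivial. The mixture is therefore analytic and identifiable.

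In the untied case almost every $\theta$ is also regular. Indeed, generic HMM parameters are determined, up to a permutation of states, by words of length $2m+1$ [2]. So the mixture parametrization has finite fibers at generic points, and the constant rank theorem gives full rank almost everywhere. For two classes, 50 states, 20 amino acids and $L\ge300$, the Fisher kernel with bias has rank 6802, while $K_N$ has rank 2 at almost every $\theta$.

**Mixtures of product distributions.** Let $g_h=p_{h1}\otimes\cdots\otimes p_{hL}$, with free positive letter probabilities on a finite alphabet and $L\ge2k$. Suppose that any two components differ at every position. Then $\theta$ is regular and $N=\Gamma$, as we check directly.

Since weight directions are null, consider a direction $u$ that fixes $\pi$ and changes some $p_{hi}$ by $b\ne0$. Let $w$ change only $p_{hj}$, for some $j\ne i$, by $b'\ne0$. Form a product of linear functionals, one for each position:

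- At position $i$, it sends $p_{hi}$ to 0 and $b$ to 1. At position $j$, it sends $p_{hj}$ to 0 and $b'$ to 1.
- For each $h'\ne h$, reserve two further positions $l$, where it sends $p_{h'l}$ to 0 and $p_{hl}$ to 1.
- At every remaining position, it sums over the letters.

Two factors of every component are annihilated, so the product vanishes on $T$. Its value on $\partial_u\partial_wP$ is $\pi_h$, so $u$ is not null. For regularity, replace the functional at $j$ by summation. This shows that a direction with zero score changes no $p_{hi}$. Replacing the one at $i$ as well shows that it changes no weight.

For DNA fragments of length 25, as in [10], and three product components per class, the rank falls from 456 to 6.

**A gap at small sample sizes.** Let $X=(Y,B)$, with $Y\in\{1,\dots,2m\}$, $B=\pm1$ and $m\ge2$. Given $\epsilon\in\{\pm1\}^m$, assign the value $2i-1$ to class $\epsilon_i$ and $2i$ to class $-\epsilon_i$. In class $s$, let $Y$ have a free distribution $\beta_s$ on its $m$ values. Let $B$ be independent of $Y$ within the class, with mean $\|\beta_s-\mathbf 1/m\|^2$. This model is untied, with $d=2m-1$. Take equal weights and uniform $\beta_s$. The MAP error is zero.

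For every $\epsilon$, the marginal is uniform and $V$ consists of all functions of $Y$. These models therefore agree to first order. For uniformly random $\epsilon$, the label of a test point is a fair coin unless its pair $\{2i-1,2i\}$ occurs in training. Hence any procedure using only first order information has, for some $\epsilon$, expected error at least $\frac12(1-1/m)^n$. This is at least $1/4$ when $n\le(d+1)/4$.

Now suppose $u$ changes $\beta_s$ by $b\ne0$. On class $s$, the function $\partial_u\partial_bP$ contains the term $B\|b\|^2/(2m)$, so it is not in $T$. Thus $N=\Gamma$, and $K_N$ equals 2 within a class and 0 between classes. Its mean rule is correct on every class seen in training, so its expected error is at most $2^{-n}$.

## 6 Discussion

Under the identifiability conditions above, the number of labels needed to match the MAP rule depends on the number of components and not on the number of parameters. The discarded score directions may still help when the model is wrong. To retain that benefit, train both a flat kernel classifier and a Fisher kernel classifier on half the sample, and choose between them on the other half. The choice adds $O(1/\sqrt n)$ to the smaller expected error.

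The constructions assume exact derivatives, and we have not bounded their numerical conditioning. We claim no efficient algorithm for computing $K_j$ in tied models. The lower bounds of Theorem 3 are proved only for two classes on finite sample spaces.

## A A geometric derivation of the rank and the posterior

At a regular $\theta$ the functions $\partial_iP$ are linearly independent. Hence there are points $x_1,\dots,x_d$ for which $z=(P(x_l|\theta))_{l\le d}$ is a local coordinate system. Write $P(x|\theta)=F_x(z)$, so that $F_{x_l}(z)=z_l$. Countably many connected charts of this kind cover the regular parameters. If (2) is analytic, so is each $F_x$.

Taking $x=x_l$ in the definition of flatness shows that the curve must be $z+tv+O(t^{j+1})$. Therefore

$$v\text{ is flat to order }j\iff D^iF_x(z)[v,\dots,v]=0\quad\text{for all }x,\ 2\le i\le j.\tag{7}$$

The function $x\mapsto D^2F_x[v,w]$ vanishes at every $x_l$, and the only member of $T$ that does so is zero. Therefore

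$$v\text{ is null}\iff D^2F_x(z)[v,\cdot]=0\quad\text{for all }x.\tag{8}$$

### A.1 Segments in an identifiable mixture

**Lemma 2** *Let (2) be analytic and identifiable. Suppose that a smooth curve $\theta(t)$ passes through a regular point at $t=0$, and that $P(x|\theta(t))$ is affine in $t$ for all $x$. Then the score of $\theta'(0)$ lies in $\Gamma$.*

*Proof.* The identity

$$2P(\cdot|\theta(0))=P(\cdot|\theta(t))+P(\cdot|\theta(-t))$$

involves at most $3k$ component densities, all with positive weights. By linear independence, each $g_h(\cdot|\beta(t))$ is one of the densities $g_{h'}(\cdot|\beta(0))$. These $k$ densities are distinct by regularity. Continuity at finitely many points separating them gives $h'=h$ for small $t$. So only the weights contribute to the score, which has the form (3). ∎

### A.2 Flat directions: proof of Theorem 1d

The next lemma is a version of Landsberg's theorem [11]. Its proof adapts the swept volume idea of Uljarevic [18].

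**Lemma 3** *Let $F$ be real analytic on an open set $O\subset\mathbb R^d$. For almost every $z\in O$ and every $v$, if $D^iF(z)[v,\dots,v]=0$ for $2\le i\le d+1$, then $F(z+tv)$ is affine near $t=0$.*

*Proof.* The pairs $(z,v)$ satisfying these equations form a real analytic set. Such a set is a countable union of smooth submanifolds [3]. By Sard's theorem, almost every $z_0$ is a regular value of the projection to $O$ on each of them. For such $z_0$, any solution $(z_0,v_0)$ extends to a smooth family of solutions $(z,v(z))$ for $z$ near $z_0$.

Consider the map

$$\Psi(z,t)=\big(z+tv(z),\ F(z)+t\,DF(z)[v(z)]\big).$$

The first $d$ columns of its Jacobian matrix are affine in $t$, and the last does not depend on $t$. Its determinant is thus a polynomial in $t$ of degree at most $d$.

Compose $\Psi$ with the shear $(y,s)\mapsto(y,s-F(y))$, which has determinant one. The last coordinate becomes

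$$Q(z,t)=F(z)+t\,DF(z)[v(z)]-F(z+tv(z)).$$

Its $t$-derivatives of orders $0,\dots,d+1$ vanish at $t=0$ for all $z$ near $z_0$. The last row of the new Jacobian is therefore $O(t^{d+1})$. The determinant is then $O(t^{d+1})$ and has degree at most $d$, so it is identically zero.

Near $(z_0,0)$ we may use $(y,t)=(z+tv(z),t)$ as coordinates. In them the composed map is $(y,t)\mapsto(y,Q)$, with determinant $\partial Q/\partial t$. So $Q$ does not depend on $t$ for fixed $y$. It vanishes at $t=0$, hence everywhere nearby. ∎

Let (2) be analytic and identifiable. Apply Lemma 3 to $F_x$ for a countable dense set of $x$, and discard the union of the exceptional sets. At a remaining regular point, let $v$ be flat to order $d+1$. By (7) and analyticity, each of these functions $F_x(z+tv)$ is affine on a fixed interval on which the segment stays in the chart. Continuity extends this to all $x$. Lemma 2 gives $W_{d+1}\subset\Gamma$, so $W_{d+1}=\Gamma$.

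At an arbitrary regular point, consider the polynomials $v\mapsto D^iF_x(z)[v,\dots,v]$ for all $x$ and all $i\ge2$. By Hilbert's basis theorem, finitely many of them define their common zero set. So for large $j$, flatness to order $j$ implies flatness to all orders. Analyticity and Lemma 2 give $W_j=\Gamma$.

Finally, assume strong identifiability. Along a curve, the second derivative of the density is

$$\sum_h\Big[\pi_h''\,g+(2\pi_h'\eta_h'+\pi_h\eta_h'')^T\nabla g+\pi_h\,\eta_h'^{\,T}\nabla^2g\,\eta_h'\Big]_{\eta=\eta_h}.$$

If it vanishes, linear independence forces every $\eta_h'$ to be zero. The score then has the form (3), and $W_2=\Gamma$. ∎

### A.3 Null directions: proof of Theorem 2b

We use the classical argument that null directions integrate to straight lines; see [6]. Stack the Hessians $D^2F_x(z)$ over all $x$. On a connected chart, choose a minor of the largest size that is not identically zero. Its zero set has measure zero by analyticity. Near any regular $z_0$ outside this set, the null spaces $\mathcal N(z)$ defined by (8) have constant dimension and vary smoothly.

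For any smooth field $v(z)\in\mathcal N(z)$, differentiating $D^2F_x[v,w']=0$ in the direction $w$ gives

$$D^3F_x[v,w,w']=-D^2F_x[D_wv,w'].\tag{9}$$

Putting $w'=v$ shows that $D^3F_x[v,v,\cdot]=0$. Putting $w=v$ then shows that $D_vv\in\mathcal N(z)$.

Let $\Lambda$ be the orthogonal projection onto $\mathcal N(z_0)$. For $z$ near $z_0$ it maps $\mathcal N(z)$ bijectively onto $\mathcal N(z_0)$. Given $v_0\in\mathcal N(z_0)$, define the field $v$ by $\Lambda v(z)=v_0$. Then $\Lambda D_vv=0$, and hence $D_vv=0$. The integral curve of $v$ through $z_0$ is therefore the line $z_0+tv_0$.

Along this line $D^2F_x[v_0,v_0]=0$, so every $F_x$ is affine. Lemma 2 gives $N\subset\Gamma$, and Theorem 2a gives equality. ∎

### A.4 The posterior: proof of Theorem 2c

Since $N=\Gamma$, the null space $\mathcal N$ at the given point consists exactly of the weight directions. For $u\in\mathcal N$, consider the linear equations

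$$D^2F_x[A_uw,w']=-D^3F_x[u,w,w']\qquad\text{for all }x,w,w',\tag{10}$$

whose unknown is an operator $A_u$ on $\mathbb R^d/\mathcal N$. They involve only three derivatives of the marginal model. By (8) they have at most one solution.

Let $u$ correspond to the weight change $a$, and take the field $v=\partial_az$. It is null at all nearby points by (6), so it satisfies (9). Equation (6), evaluated at $x_1,\dots,x_d$, also gives

$$D_wv=\frac{a_h}{\pi_h}\,w\qquad\text{when }w=\partial_bz\text{ and }b\text{ lies in block }\beta_h.$$

For a weight direction $w$ we have $D_wv=0$. Thus (10) has a solution, which acts on the image of block $h$ as multiplication by $\mu_h(u)=a_h/\pi_h$.

The blocks are nonempty, and the linear functionals $\mu_1,\dots,\mu_k$ are distinct. They are therefore recovered, up to order, as the joint eigenvalues of the operators $A_u$. By (3),

$$c+u^TU=\sum_h\big(c+\mu_h(u)\big)\gamma_h\qquad(c\in\mathbb R,\ u\in\mathcal N).$$

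The map $(c,u)\mapsto(c+\mu_h(u))_{h\le k}$ is injective by regularity, and so is a bijection onto $\mathbb R^k$. If $(c,u)$ is the preimage of the $h$th unit vector, then $\gamma_h=c+u^TU$. ∎

For two classes the recipe is short. The null direction $u$ is unique up to scale, and the MAP rule thresholds $u^TU_x$ at the average of the two distinct eigenvalues of $A_u$.

## B Derivation of the lower bounds

In this appendix the sample space is finite and $p=P(\cdot|\theta)$. Call $f$ *admissible* if it is nonconstant and $\max|f|<1$. A model *realizes* $f$ if its joint law is $p(x)(1+sf(x))/2$.

### B.1 A bound for a space of posteriors

**Lemma 4** *Let $1\in W\subset V$ and $r=\dim W\ge2$. If a collection of models realizes every admissible $f\in W$, its minimax excess error is at least $(\kappa(W)/16-o(1))/\sqrt n$.*

*Proof.* Let $\phi=(\phi_1,\dots,\phi_r)$ be an orthonormal basis of $W$ with $\phi_1=1$. Put $\alpha=2^{-3/2}$. Draw $\omega$ uniformly from $\{\pm1\}^r$ and set $f_\omega=\alpha\,\omega^T\phi/\sqrt n$. This is admissible for large $n$.

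A classifier $c$ with values $\pm1$ has excess error $\frac12E_X[|f_\omega|-f_\omega c]$. Write $\bar\omega=E[\omega\,|\,\text{data}]$. Averaged over $\omega$ and the data, the excess error of any procedure is at least

$$\frac{\alpha}{2\sqrt n}\sum_xp(x)\Big(E|\omega^T\phi(x)|-E|\bar\omega^T\phi(x)|\Big).\tag{11}$$

The sharp Khinchin inequality [13] states that $E|\omega^Ty|\ge\|y\|/\sqrt2$ for every vector $y$. This bounds the first term.

For the second term, let $Z_n=n^{-1/2}\sum_iS_i\phi(X_i)$. By Taylor expansion and the law of large numbers, for each $\omega'\in\{\pm1\}^r$,

$$\sum_i\log\big(1+S_if_{\omega'}(X_i)\big)=\alpha\,\omega'^TZ_n-\alpha^2r/2+o_P(1).$$

Hence $\bar\omega_l=\tanh(\alpha Z_{n,l})+o_P(1)$. By the central limit theorem, $Z_n$ converges in law to $Z=\alpha\omega+G$, where $G$ is standard normal and independent of $\omega$. The coordinates of $Z$ are independent and symmetric. Since $\bar\omega$ is bounded, $E\bar\omega\bar\omega^T$ tends to $\tau$ times the identity, where

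$$\tau=E\tanh^2(\alpha Z_1)=E[\omega_1\tanh(\alpha Z_1)]=E\tanh(\alpha^2+\alpha G_1)\le\alpha^2.$$

The second equality uses $\tanh(\alpha Z_1)=E[\omega_1|Z_1]$. The inequality holds because $\tanh$ is odd and 1-Lipschitz.

Thus $\limsup_n E|\bar\omega^T\phi(x)|\le\alpha\|\phi(x)\|$. Substitution in (11) gives the constant $\frac\alpha2(2^{-1/2}-\alpha)\kappa(W)=\kappa(W)/16$. ∎

### B.2 Models with the same derivatives: proof of Theorem 3

For an admissible $f\in V$, put

$$q_\pm=\frac{p\,(1\pm f)}2,\qquad \nu_\pm=\sum_xq_\pm(x),\qquad e=\frac{q_+}{\nu_+}-\frac{q_-}{\nu_-}.$$

The function $e$ is nonzero and sums to zero, and $e/p\in V$. Hence $e\in T$. If $f\in\Gamma$, then $e$ is a multiple of $g_+-g_-$. The $q_\pm$ are positive and the sample space is finite, so all class densities constructed below are positive near the given parameter.

*Part a), first order.* Extend $e$ to a basis of $T$. Since $d\ge3$, the other basis vectors can be divided into two nonempty groups, one for each class. Let class $\pm$ have density $q_\pm/\nu_\pm$ plus a small linear combination of its group, and a free weight near $\nu_\pm$. This untied model realizes $f$ and has marginal $p$ and tangent space $T$. After a linear change of coordinates it agrees with the given model to first order. Lemma 4 applies with $W=V$.

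*Part a), second order.* Let $f\in N=\Gamma$ be admissible. Center $\beta$ at zero and put

$$G_\pm(\beta_\pm)=\pi_\pm\big(g_\pm(\cdot|\beta_\pm)-g_\pm(\cdot|0)\big),$$

with $\pi$ fixed at its given value. Consider the untied model with weights $\nu_\pm\pm t$ and class densities $(q_\pm+G_\pm(\xi_\pm))/\nu_\pm$. It realizes $f$ at the origin. Set $c_\pm=1\pm t/\nu_\pm$ and use the coordinates $\beta_\pm=c_\pm\xi_\pm$. Since $G_\pm(0)=0$, the marginal density is

$$p+te+\sum_\pm c_\pm G_\pm(\beta_\pm/c_\pm)=p+te+\sum_\pm G_\pm(\beta_\pm)+O(\|(t,\beta)\|^3).$$

After rescaling $t$, the terms up to second order do not depend on $f$. The choice $f=\Delta$ gives the original model, so all these models agree with it to second order. Lemma 4 applies with $W=N$.

For the upper bounds in a), models that agree to first order share $K_V$, and models that agree to second order share $K_N$. Lemma 1 and Theorem 2a give the result.

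*Part b).* Every competing model has the same two-dimensional $N$, which must equal its own $\Gamma$ by Theorem 2a. By Theorem 2c it has the same posteriors up to exchange. The mean rule with $K_*$ therefore gives $\mathcal E_j(n)\le\rho^n$.

Conversely, the given joint law $J$ and the law $J'$ with labels exchanged belong to the collection for every $j$. The excess errors of any classifier under $J$ and $J'$ sum to $E|\Delta|>0$. Hence

$$\mathcal E_j(n)\ge\tfrac12E|\Delta|\sum\min(J^{\otimes n},J'^{\otimes n}),$$

where the sum runs over training samples. Chernoff's theorem [7] states that this sum is $(\min_{0\le s\le1}\psi(s))^{n+o(n)}$, where $\psi(s)=\sum J^sJ'^{\,1-s}$. The function $\psi$ is convex and symmetric about $1/2$, so its minimum is $\psi(1/2)=\rho$.

*Part c).* For an admissible $f\in\Gamma$, write $q_\pm/\nu_\pm=\sum_hc_{\pm h}\,g_h$ at the given $\beta$. The rows of the matrix $(c_{\pm h})$ sum to one. They are distinct because $e\ne0$, so the matrix is invertible. Use the same combinations $\sum_hc_{\pm h}\,g_h(\cdot|\beta)$ as class densities for all nearby $\beta$, with free weights near $\nu_\pm$. This model realizes $f$. Its marginal family is the original one after an invertible affine change of the weights. Lemma 4 with $W=\Gamma$ completes the proof. ∎
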